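# TOWER: Absolute Memorization in Polynomial Space for Generic Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic continual learning matches full-replay training from a state whose size does not grow with the stream. For a depth-$L$ multilinear head, the known exact state has $d^{2L}$ entries, and polynomial-size sketches give up exactness. We show that, when labels come from a teacher network, this exponential cost is confined to a set of teachers of measure zero.

For almost every teacher and *every* stream from a fixed countable input set, a buffer chosen in one pass has exactly the same zero-loss weights as the whole stream, and its size is independent of the stream length. For a network of degree $D$ in $p$ weights, the buffer holds at most $p(1+\log_2D)$ examples, and this bound is attained. Our main theorem gives a polynomial bound for fully trainable sigmoid, tanh, SiLU and softmax-attention networks of any depth on fixed-point inputs. Under small label noise, a polynomial-size state reproduces full-replay least squares up to second order. The conclusion fails for worst-case teachers, for ReLU, and for general analytic activations.

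## 1. Introduction

A continual learner sees its tasks once and must finish with a model that fits all of them. Analytic methods such as ACIL [2] set the highest standard for this problem, *absolute memorization*: their answer is the one joint training would give. They achieve it for linear heads by accumulating second moments.

Whitaker et al. [1] ask whether deep networks can have the same property. They show that input-coupled multilinear networks, including their decoupled-gate MLP (DG-MLP), have exact moment statistics of size exponential in depth. Their method TESSAL sketches these moments and approximates the loss at each fixed weight vector. This leaves two questions. Can a deep learner be *exact* in polynomial space? And can it be exact when the nonlinearities are themselves trained?

In the worst case the answer is no (Proposition 2). We show that the answer is yes for almost every teacher network. We put no distribution on the inputs. They may be degenerate, may never identify the teacher, and may be ordered by an adversary who knows it.

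The starting point is to measure past data by the *field* that their outputs generate, as functions of the weights. Moment methods use the linear span instead. A span can grow exponentially many times. A field that grows without gaining transcendence degree at least doubles, so it can grow only a few times.

Nested exponentials are much harder. Each input brings new transcendental functions, and the statement is false over the complex numbers. Our proof combines differential algebra, Galois theory and the fact that the weights are real.

We make four contributions.

- **Exact memory for multilinear heads.** A depth-$L$ DG-MLP needs at most $p(1+\log_2L)$ stored examples (Theorem 1). At width $d$ this is $O(Ld^3\log L)$ numbers, in place of $d^{2L}$. The result also holds at polynomial bit precision.
- **Exact memory for fully trainable networks.** Polynomially many examples suffice for networks built from arithmetic and exponentials (Theorem 2).
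- **Noise.** A function-space penalty on the retained inputs agrees with full replay to first order (Theorem 3).
- **Limits.** Neither the genericity of the teacher nor the restriction on activations can be dropped (Proposition 2).

These are theorems about memory. Unlike TESSAL, our learner stores examples, and we do not claim that it is fast.

## 2. Related Work

**Memory in continual learning.** Chen, Papadimitriou and Peng [3] prove that realizable continual learning can require memory linear in the number of tasks. Knoblauch and Diethe [4] prove near-perfect-memory bounds for expressive task families. Jenkinson Alvarez [5] determines the exact state dimension for linear predictors with polynomial losses. These are worst-case results. Our bounds keep the inputs worst-case and exclude only a null set of teachers. Penalizing outputs at stored inputs is an established method [15, 16], for which Theorem 3 gives a replay-equivalent form.

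**Version spaces and eluder dimension.** Our storage rule is the disagreement test of Cohn, Atlas and Ladner [6]. The largest number of examples it can store is the teacher-dependent eluder dimension at scale zero [7, 8]. The standard upper bounds come from generalized linear representations, which for polynomial models means counting monomials. For ReLU, exponential lower bounds are known [8]. We know of no earlier polynomial bound on this quantity for the networks considered here.

**Generic identifiability.** Sontag [9] shows that $2p+1$ generic inputs identify an analytic model. Related results cover algebraic models [11], tanh networks [12], and prescribed inputs completed by a generic one [10]. They all use generic *inputs*, which a continual learner cannot choose.

Describing generic identifiability by field generation is standard [14]. The closest sparsity result we know is the linear edge bound for minimally globally rigid graphs [13], which concerns one particular quadratic model. Our treatment of exponentials uses the differential forms of Ax [17] and Rosenlicht [18], in the spirit of Risch's structure theorem [24].

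## 3. Preliminaries and Network Classes

**Protocol and notation.** A network $f_\theta:\mathcal X\to\mathbb R^C$ has weights $\theta\in\mathbb R^p$. The input set $\mathcal X$ is countable. It may be the set of all floating-point vectors, or the points of any given real stream. An *observation* is a function $\theta\mapsto f_\theta(x)_c$.

Labels are $y=f_{\theta^*}(x)$ unless stated otherwise. For a set $\mathcal B$ of examples, its zero-loss set is
$$Z(\mathcal B)=\{\theta: f_\theta(x)=y\text{ for all }(x,y)\in\mathcal B\}.$$
This is the set of global minimizers of squared error. If the outputs are softmax probabilities, it is also the set of global minimizers of cross-entropy against the teacher's soft labels.

An input has *$b$ bits* if it lies in $2^{-b}\mathbb Z^d\cap[-1,1]^d$.

**Definition 1 (Rational Network).** Fix variables $\zeta_1,\dots,\zeta_p$, where each $\zeta_i$ is either $\theta_i$ or $e^{c_i\theta_i}$ with real $c_i\ne0$. A network is *rational of degree $D$* if every observation is $P(\zeta)/Q(\zeta)$, for real polynomials of degree at most $D$ with $Q(\zeta)\neq0$ for all $\theta\in\mathbb R^p$.

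The DG-MLP computes $h_1=W_1x$ and $h_\ell=W_\ell(\phi_\ell(x)\odot h_{\ell-1})$ for $2\le\ell\le L$. With frozen gates $\phi_\ell$, it is polynomial of degree $L$.

Suppose instead that the gates $\mathrm{sigmoid}(16Fx)$ are trained, on $b$-bit inputs. Each gate is then rational of degree at most $d2^b$ in the variables $\exp(2^{4-b}F_{ij})$. Hence $D\le L+p2^b$.

**Definition 2 (Exponential Network).** Let $h\ge1$ and $D,H\ge2$. A network is *exponential of type $(h,D,H)$* if each observation $g$ has *exponents* $u_1,\dots,u_h$ with
$$u_i=R_i(\theta,e^{u_1},\dots,e^{u_{i-1}}),\qquad u_i(0)=0,\qquad g=R(\theta,e^{u_1},\dots,e^{u_h}).$$
Here $R_i$ and $R$ are ratios of integer polynomials of degree at most $D$ and coefficient $\ell_1$-norm at most $H$. After substitution, their denominators have no zeros on $\mathbb R^p$.

On $b$-bit inputs, this covers sigmoid, tanh and SiLU networks with trainable weights and biases. It allows convolutions, residual connections and softmax attention, but not normalization layers.

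To see this, note that pre-activations and attention scores vanish at $\theta=0$. Each node is a polynomial in the weights, the inputs, and the sigmoid and softmax outputs, of degree linear in depth. After clearing denominators, $h$, $D$ and $\log H$ are polynomial in $b$ and the size of the computation graph.

**Invariant fields.** Call an open subset of $\mathbb C^p$ *thick* if it is obtained from $\mathbb C^p$ by finitely many successive removals of zero sets of nonzero holomorphic functions. Let $\mathbb M$ be the field of holomorphic functions on thick sets, identified when they agree on the overlap. It contains every observation.

A *symmetry* of a finite set $A$ of observations is an analytic diffeomorphism $\sigma$ between nonempty open subsets of $\mathbb R^p$ with $g\circ\sigma=g$ for all $g\in A$. Put
$$I(A)=\{\varphi\in\mathbb M:\ \varphi\circ\sigma=\varphi\text{ almost everywhere, for every symmetry }\sigma\text{ of }A\}.$$
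A sequence of observations is *fresh* if $g_j\notin I(g_1,\dots,g_{j-1})$ for every $j$.

## 4. TOWER

TOWER (Teacher-generic Online Witness-based Exact Replay) has an exact form and a form for noisy labels.

### 4.1 Single-Pass Exact Memory

**Algorithm 1.** Start with $\mathcal B=\varnothing$.

1. On receiving $(x,y)$, add it to $\mathcal B$ if some $\theta\in Z(\mathcal B)$ has $f_\theta(x)\ne y$. Otherwise discard it.
2. When a model is requested, return a point of $Z(\mathcal B)$.

**Proposition 1 (Exactness).**

(i) At all times, $Z(\mathcal B)$ equals the zero-loss set of the entire stream so far.

(ii) Suppose every fresh sequence has length at most $\kappa$. Then, for almost every $\theta^*$, we have $|\mathcal B|\le\kappa$ simultaneously on all streams from $\mathcal X$.

By (i), any rule for selecting a global minimizer, such as minimum norm, returns the same weights from the buffer as from full replay.

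### 4.2 Function-Space Solver for Noisy Labels

Let $\mathbf f_t(\theta)$ be the vector of observations in task $t$, with labels $y_t=\mathbf f_t(\theta^*)+\xi_t$. Retain an observation exactly when it lies outside the invariant field of those already retained. This test ignores labels. Let $a_t(\theta)$ be the retained vector after task $t$, with $a_0$ empty.

Write a dot for the Jacobian and $+$ for the pseudoinverse. The update is
$$\theta_t\in\arg\min_\theta\ \|\mathbf f_t(\theta)-y_t\|^2+\|a_{t-1}(\theta)-a_{t-1}(\theta_{t-1})\|_{S_{t-1}}^2,\tag{1}$$
$$S_t=(\dot a_t^+)^\top\big(\dot{\mathbf f}_t^\top\dot{\mathbf f}_t+\dot a_{t-1}^\top S_{t-1}\dot a_{t-1}\big)\dot a_t^++\mathrm{Id}-\dot a_t\dot a_t^+,\tag{2}$$
with Jacobians evaluated at $\theta_t$. The state consists of $\theta_t$, at most $\kappa$ input–coordinate pairs, and a matrix of size at most $\kappa\times\kappa$.

## 5. Theoretical Analysis

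All proofs are in Appendix A.

**Theorem 1 (Rational Networks).** In a rational network of degree $D$, every fresh sequence has length at most
$$\kappa=p(1+\log_2D).$$
Hence, for almost every teacher, Algorithm 1 stores at most $\kappa$ examples on every stream. For every $p$ and every power of two $D$, some network and stream attain this bound on a set of teachers of positive measure.

For the DG-MLP this gives $p(1+\log_2L)$ examples with frozen gates, and $O(p(b+\log p))$ with trainable gates.

**Corollary 1 (Finite Precision).** Let $\mathcal X$ be finite, and let the observations be polynomials of degree at most $D$ in $\theta$. Draw the teacher's weights independently, each uniformly from any set of $2^\beta$ values. For an absolute constant $c$, the bound of Theorem 1 holds on all streams with probability at least $1-\varepsilon$ whenever
$$\beta\ge c\big(p^2\log(2\kappa D)+\kappa\log(2C|\mathcal X|)\big)+\log_2(1/\varepsilon).$$

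For a DG-MLP with fixed-point inputs and gate values, it is therefore enough to randomize polynomially many low-order bits of any teacher. The buffer then occupies polynomially many *bits*.

**Theorem 2 (Exponential Networks).** In an exponential network of type $(h,D,H)$, every fresh sequence has length at most
$$\kappa=O\big((ph^2)^{12}\log^3(DH)\big),$$
with an absolute implied constant. Hence, for almost every teacher, Algorithm 1 stores at most $\kappa$ examples on every stream.

**Insight.** Only $p(h+1)$ observations can raise a suitable differential rank. Between two such events, every new observation is algebraic over the current invariant field, however many new exponentials it contains. This algebraic extension has a part of bounded degree, to which the tower law applies, and an abelian part generated by roots of exponentials. The abelian part has no a priori degree bound, but only its elements of order at most two can relate real weight vectors.

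**Theorem 3 (Replay Equivalence under Noise).** Fix a rational or exponential network and the inputs of $T$ finite tasks. For almost every $\theta^*$ there are $c,\eta_0>0$ with the following property. If $\|\xi\|\le\eta_0$, where $\xi=(\xi_1,\dots,\xi_T)$, then the minima in (1) and in joint least squares are attained. For any choices of minimizers,
$$\|\mathbf f_{\le T}(\theta_T)-\mathbf f_{\le T}(\theta^{\rm joint})\|\le c\|\xi\|^2.$$
Both prediction vectors equal $\mathbf f_{\le T}(\theta^*)+\Pi\xi+O(\|\xi\|^2)$, where $\Pi$ is the orthogonal projection onto the column space of $\dot{\mathbf f}_{\le T}(\theta^*)$.

If each label averages $n$ independent measurements with centered noise of finite variance, full replay has error $O_P(n^{-1/2})$. The gap between the two learners is $O_P(n^{-1})$.

**Proposition 2 (The Hypotheses Are Needed).**

(a) *Worst-case teachers.* There is a depth-$L$ DG-MLP with step gates, width $k$ and input dimension $1+(L-1)k$ with the following property. Every deterministic one-pass learner that returns zero-loss weights on all realizable streams needs at least $k^{L-1}$ bits.

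(b) *ReLU.* For one ReLU unit with two weights and an open set of teachers, Algorithm 1 stores every distinct unit-norm input. On streams drawn from $N$ such inputs, any state that determines $Z$ needs $N$ bits.

(c) *Analytic activations.* For $f_\theta(x)=\sin(\theta x)$, there is an infinite stream on which Algorithm 1 stores every example, for every teacher.

## 6. Conclusion

For deep multilinear heads, exact agreement with joint training needs exponential memory in the worst case and polynomial memory for almost every teacher. The polynomial bound extends to fully trainable sigmoid and attention networks, whatever the number and order of the tasks.

## Appendix A. Complete Proofs

### A.1 Lemma 1 and Proof of Proposition 1

Thick sets are connected, dense and closed under finite intersection. A holomorphic function on a connected open set that vanishes on a positive-measure subset of $\mathbb R^p$ is zero. So each element of $\mathbb M$ is analytic on an open subset of $\mathbb R^p$ of full measure, and a nonzero element vanishes only on a null set.

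The field $\mathbb M$ is closed under partial derivatives, under entire functions of several variables, and under the conjugation $\varphi\mapsto\overline{\varphi(\bar\theta)}$.

**Lemma 1.** Let $A$ be a finite set of observations.

(a) $I(A)$ is a field containing $\mathbb C$ and $A$. It increases with $A$, and is closed under conjugation and entire functions.

(b) Every algebraic extension of $I(A)$ inside $\mathbb M$ is closed under $\exp$.

(c) If an observation $g$ lies in $I(A)$, then for almost every $\theta^*$ and every $\theta'$, the equality $A(\theta')=A(\theta^*)$ implies $g(\theta')=g(\theta^*)$.

*Proof.* Part (a) follows from the definition.

(b) Let $v$ be a root of a monic polynomial $P$ of degree $k$ over $I(A)$. The remainder of $e^T$ on division by $P$ is $\sum_{i<k}c_iT^i$. The $c_i$ are entire functions of the coefficients of $P$, since they form the first column of the exponential of its companion matrix. Hence $e^v=\sum c_iv^i\in I(A)[v]$.

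(c) Let $\tau:\mathbb R^p\to\mathbb R^r$ be a maximal subfamily of $A$ with generically independent gradients. If $r=0$, then $g$ is constant. Otherwise $\tau$ is a submersion almost everywhere, so preimages of null sets are null. By Sard's theorem, we may assume that $\tau(\theta^*)$ is a regular value.

Cover the regular points by countably many analytic charts $(\tau,w)$ whose images are boxes. In each chart, $A=\psi(\tau)$ for an analytic map $\psi$. For two charts, the maps $\psi,\psi'$ either coincide on their common box or agree only on a null set. Exclude $\tau(\theta^*)$ from all these null sets.

Now let $A(\theta')=A(\theta^*)$, and take charts at both points. Their maps $\psi,\psi'$ coincide on the common box. Keeping $\tau$ fixed and translating $w$ therefore gives a symmetry sending $\theta^*$ to $\theta'$. By continuity, $g(\theta')=g(\theta^*)$. ∎

*Proof of Proposition 1.* A discarded example is fitted by all of $Z(\mathcal B)$, and this set only shrinks. This proves (i).

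For (ii), exclude the null sets of Lemma 1(c) for the countably many pairs $(A,g)$. From each stored example, select a coordinate that was nonconstant on $Z(\mathcal B)$ when the example arrived. By Lemma 1(c), the selected observations form a fresh sequence. ∎

### A.2 Lemma 2 and Proofs of Theorem 1 and Corollary 1

Let $k$ be $\mathbb R$ or $\mathbb C$, and let $U=k(\zeta_1,\dots,\zeta_q)$ be a rational function field. For $k\subset K\subset U$ of transcendence degree $r$, let $\delta(K)$ be the supremum of the *finite* values of $[U:K(\ell_1,\dots,\ell_{q-r})]$ over linear forms $\ell_i$ in $\zeta$. Then $\delta(K)\ge1$ and $\delta(k)=1$.

**Lemma 2.**

(a) If $K'\subset U$ is algebraic over $K$, then $\delta(K)=[K':K]\,\delta(K')$.

(b) If $g=P/Q$ is transcendental over $K$ and $\deg P,\deg Q\le D$, then $\delta(K(g))\le D\,\delta(K)$.

*Proof.* (a) The same tuples $\ell$ give finite degrees over $K$ and $K'$. Such a tuple is algebraically independent over $K$, so $[K'(\ell):K(\ell)]=[K':K]$.

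(b) Take $\ell_1,\dots,\ell_{q-r-1}$ giving a finite degree over $K(g)$, and let $K_1=K(\ell_1,\dots,\ell_{q-r-1})$. Then $U/K_1$ is a function field in one variable. For $\varphi$ transcendental over $K_1$, the degree $[U:K_1(\varphi)]$ equals the degree of its pole divisor [23, Theorem 1.4.11].

Let $\mathfrak d\ne0$ be the least effective divisor bounding the poles of all $\zeta_i$. At each place of $\mathfrak d$, the linear forms with a smaller pole form a proper $k$-subspace. So some linear form $\ell$ has pole divisor exactly $\mathfrak d$.

The poles of $P$ and $Q$ are bounded by $D\mathfrak d$. Those of $g$ are therefore bounded by the effective divisor $\operatorname{div}Q+D\mathfrak d$. Hence
$$[U:K_1(g)]\le D\deg\mathfrak d=D\,[U:K_1(\ell)]\le D\,\delta(K).\qquad∎$$

*Proof of Theorem 1.* Along a fresh sequence, the fields $\mathbb R(g_1,\dots,g_j)$ increase strictly. Suppose $r\le p$ steps are transcendental and $s$ are algebraic. Lemma 2 gives $1\le D^r2^{-s}$, so $r+s\le p(1+\log_2D)$.

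For equality, present the Chebyshev polynomials $T_{2^j}(\theta_i)$, for each $i$, in the order $j=\log_2D,\dots,0$. For almost every $\theta^*\in[-1,1]^p$, some other value of $\theta_i$ reverses the sign of the nonzero number $T_{2^j}(\theta_i^*)$. Since $T_{2n}=2T_n^2-1$, this change preserves all earlier labels. So every example is stored. ∎

*Proof of Corollary 1.* Suppose the buffer exceeds $\kappa$. By the preceding proof, there are $A$ and $g\in\mathbb R(A)$, with $|A|\le\kappa$, such that $\theta^*$ lies in
$$\{\theta:\exists\theta'\ \ A(\theta')=A(\theta),\ g(\theta')\ne g(\theta)\}.$$
This set is null by Lemma 1(c).

Eliminating one block of quantifiers [20, Chapter 14] describes it by sign conditions on polynomials whose number and degrees are $(2\kappa D)^{O(p^2)}$. Having empty interior, the set lies in the zero set of the product of the nonzero ones. Apply the Schwartz–Zippel lemma and a union bound over at most $(2C|\mathcal X|)^{\kappa+1}$ pairs $(A,g)$. ∎

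### A.3 Lemma 3 and Proof of Theorem 2

We use Maróti's theorem [19, Theorem 1.1], which rests on the classification of finite simple groups. A primitive permutation group of degree $m$ satisfies one of the following:

- it has order less than $m^{1+\log_2m}$;
- it is one of four Mathieu groups;
- it lies between $\mathrm{Alt}(a)^t$ and $\mathrm{Sym}(a)\wr\mathrm{Sym}(t)$, acting on $t$-tuples of $k$-subsets, with $m=\binom ak^t$.

**Lemma 3.** Let $G_0$ be a point stabilizer in a transitive permutation group $G$ of degree at most $m$, where $m\ge2$. An abelian quotient of $G_0$ generated by $n$ elements has order $2^{O(n\log^3m)}$.

*Proof.* Take a maximal subgroup chain $G_0<G_1<\dots<G_l=G$. Let $P_i$ be the primitive group induced by $G_i$ on the cosets of $G_{i-1}$, with degree $m_i$ and point stabilizer $P_i^0$. Then $\prod m_i\le m$.

The quotient $\mathrm{core}_G(G_i)/\mathrm{core}_G(G_{i-1})$ is a subdirect product of copies of a normal subgroup of $P_i$. So every composition factor of $G$ occurs in some $P_i$. Every composition factor of $G_{i-1}$ occurs in $G_i$ or in $P_i^0$, because the kernel of $G_i\to P_i$ is normal in both groups. Hence every composition factor of $G_0$ occurs in some $P_i$ or $P_i^0$.

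Only $O(\log^2m_i)$ primes occur as orders of composition factors of $P_i$ and $P_i^0$. In Maróti's first two cases this follows from the order. In the third case, the intersections of these groups with $\mathrm{Sym}(a)^t$ each have a normal product of alternating groups with a 2-group quotient. What remains embeds in $\mathrm{Sym}(t)$. So the primes are at most $\max(3,\log_2m_i)$.

Thus $O(\log^2m)$ primes divide the order of the abelian quotient. Each prime power dividing its exponent divides the order of a permutation in $G$, and so is at most $m$. The exponent is therefore $m^{O(\log^2m)}$, and the order is at most its $n$th power. ∎

*Proof of Theorem 2.* Fix a finite fresh sequence $g_1,g_2,\dots$, and put $I_j=I(g_1,\dots,g_j)$.

**Step 1: differential forms.** Let $\Lambda$ be the $\mathbb Q$-span of all exponents in the sequence. For a subspace $W\subset\Lambda$, put
$$E(W)=\mathbb Q(\theta,\ e^v:v\in W),\qquad E=E(\Lambda).$$
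The field $E$ contains $\Lambda$ and is closed under partial derivatives. Exponents vanish at $0$, so the generators of $E$ have rational Taylor series there. Hence the constants of $E$ are $\mathbb Q$.

Let $\tau_1,\dots,\tau_\rho$ be the terms of the sequence that raise the generic Jacobian rank, in order. Let $\Lambda_0$ be the span of their exponents, so that $\dim\Lambda_0\le ph$. Complete them by coordinates of $\theta$ to a system $\tau_1,\dots,\tau_p$ with nonzero Jacobian determinant.

The derivations $\partial_i=\partial/\partial\tau_i$ commute and preserve $E$. Say that a subfield $F\subset E$ has *rank $r$* if it is stable under all $\partial_i$, contains $\tau_1,\dots,\tau_r$, and is killed by $\partial_i$ for $i>r$.

Let $\Omega=\Omega_{E/\mathbb Q}$ be the space of Kähler differentials. For a subfield $F$, let $\langle dF\rangle$ be the $E$-span of its differentials. Its dimension is $\operatorname{trdeg}F$, and $d\varphi\in\langle dF\rangle$ exactly when $\varphi$ is algebraic over $F$.

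Define the $\mathbb Q$-linear map $\omega(v)=e^{-v}d(e^v)-dv$ on $\Lambda$, and write
$$\Omega(r,V)=\operatorname{span}_E\{d\tau_1,\dots,d\tau_r,\ \omega(V)\}.$$
We use two standard facts [17, 18].

- Each derivation $\partial$ of $E$ acts on $\Omega$ by $\partial(a\,db)=(\partial a)\,db+a\,d(\partial b)$.
- If $dz/z-dv\in\langle dF\rangle$, then $z$ and $v$ are algebraic over $F$.

Let $\mathcal H$ be the $\mathbb Q$-span of the $d\tau_i$ and $\omega(\Lambda)$. The action of each $\partial_i$ kills $\mathcal H$. By induction along the exponents of each observation, the $d\theta_i$ and $\omega(\Lambda)$ span $\Omega$. Hence so does $\mathcal H$.

The natural map $\mathbb Q^p\oplus\Lambda\to\mathcal H$ is injective. Indeed, pairing a relation with $\partial_i$ shows that the coefficient of $d\tau_i$ is zero, and $\omega(v)=0$ forces $v$ to be constant, hence zero.

Let $S\subset\Omega$ be a subspace stable under all $\partial_i$. Elements of $\mathcal H$ that are $E$-dependent modulo $S$ are $\mathbb Q$-dependent modulo $S$. To see this, take a shortest relation, normalize one coefficient to $1$, and differentiate. The result is shorter, so all coefficients are constant.

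Taking $S=0$ gives $\Omega=E\otimes_{\mathbb Q}(\mathbb Q^p\oplus\Lambda)$. For general $S$, comparing dimensions shows that $S$ is spanned by $S\cap\mathcal H$.

Apply this to $\langle dF\rangle$ for $F$ of rank $r$. Pairing with $\partial_i$ for $i>r$ gives
$$\langle dF\rangle=\Omega(r,V_F),\qquad V_F=\{v\in\Lambda: v\text{ and }e^v\text{ are algebraic over }F\}.\tag{3}$$

We also obtain $\operatorname{trdeg}E=p+\dim\Lambda$. So $\theta$ and the exponentials of any basis of $\Lambda$ are algebraically independent over $\mathbb Q$. They remain independent over $\mathbb C$, because their Taylor coefficients are rational. In particular, each $E(W)$ has transcendence degree $p+\dim W$ and is algebraically closed in $E$. Counting dimensions gives
$$\Lambda_0\subset W\subset E(W)\quad\Longrightarrow\quad\langle dE(W)\rangle=\Omega(p,W).\tag{4}$$

**Step 2: pivots.** For $F$ of rank $r$, let
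$$\mu(F)=r+\dim(V_F\cap\Lambda_0)\le p(h+1).$$
Start with $F=\mathbb Q$. At step $j$, let $F'$ be generated by $F$, $g_j$ and all iterated derivatives of $g_j$. It has rank $r+1$ if $g_j$ raises the Jacobian rank, and rank $r$ otherwise.

If $\mu(F')>\mu(F)$, call $g_j$ a *pivot* and replace $F$ by $F'$. Otherwise leave $F$ unchanged. There are at most $p(h+1)$ pivots, and they include $\tau_1,\dots,\tau_\rho$.

After step $j$ we have $F\subset I_j$. To see this, let $\varphi\in F\cap I_j$. Its ordinary differential is $\sum_{i\le r}(\partial_i\varphi)\,d\tau_i$. A symmetry of $g_1,\dots,g_j$ preserves $\varphi,\tau_1,\dots,\tau_r$, so it preserves the coefficients $\partial_i\varphi$. Induction on the order of differentiation proves the claim.

**Step 3: non-pivots are algebraic.** Fix a run of consecutive non-pivots $g_{a+1},\dots,g_b$, with current field $F\subset I_a$. Let $K_0$ be the algebraic closure of $F$ in $E$. We show that every $g$ in the run satisfies
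$$g\in I_aK_0.\tag{5}$$

Let $F'$ be the field formed from $g$ in Step 2. Put $V=V_F$, $V'=V_{F'}$ and $W_0=V+\Lambda_0$. Since $g$ is not a pivot, $F'$ has rank $r$ and $V'\cap\Lambda_0=V\cap\Lambda_0$. Hence $V'\cap W_0=V$.

By (3), and by (4) for $\Lambda_0$, the generators of $E(W_0)$ have differentials in $\Omega(p,W_0)$. Dimensions agree, so $\langle dE(W_0)\rangle=\Omega(p,W_0)$, which contains $\langle dF\rangle$. Thus $K_0\subset E(W_0)$. In particular, $W_0\subset E(W_0)$.

Add all exponents to $W_0$ one at a time, in their order of computation. This gives a chain $W_0\subset W_1\subset\dots\subset\Lambda$, with steps of dimension at most one, and $W_i\subset E(W_{i-1})$. Whenever $V'\cap W_i$ grows, choose a new vector in it. The chosen vectors $v_1,\dots,v_k$ are independent modulo $W_0$, and together with $V$ they span $V'$. Put
$$K_l=K_0(e^{cv_1},\dots,e^{cv_l}:c\in\mathbb Q).$$
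The $e^{v_i}$ are algebraically independent over $E(W_0)$. Adjoining indeterminates preserves relative algebraic closedness, so each $K_l$ is algebraically closed in $E$.

We claim that $v_l\in K_{l-1}$, and that
$$\langle dK_l\rangle=\Omega\big(r,V+\operatorname{span}(v_1,\dots,v_l)\big).$$
The displayed identity holds for $l=0$ by (3). Suppose it holds for $l-1$, and that $v_l$ was chosen in $W_i$. Then $v_l$ is algebraic over $F'$ and belongs to $E(W_{i-1})$. By (3) and (4),
$$dv_l\in\Omega(r,V')\cap\Omega(p,W_{i-1})=\Omega(r,V'\cap W_{i-1})=\langle dK_{l-1}\rangle.$$
Hence $v_l\in K_{l-1}$. Passing to $K_l$ then adds exactly $\omega(v_l)$ to the span, which proves the claim.

Finally $\langle dK_k\rangle=\langle dF'\rangle$, so $g\in K_k$. The field $I_aK_0$ is algebraic over $I_a$, and Lemma 1(b) makes it closed under $\exp$. It therefore contains each $K_l$ in turn. This proves (5).

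**Step 4: a degree bound.** The pivots have $s\le ph(h+1)$ exponents in total. Let their span have dimension $n\le s$, and put $q=p+n$.

Multiply these exponents by the product of their denominators. Each becomes an integer combination, of $\ell_1$-norm at most $H^s$, of the linearly independent functions $\theta^\alpha e^v$. The coefficient matrix has rank $n$, and its $n\times n$ minors are at most $H^{sn}$ in absolute value.

Divide $n$ independent exponents by a corresponding nonzero minor, obtaining $\lambda_1,\dots,\lambda_n$. By Cramer's rule, every pivot exponent is an integer combination of the $\lambda_i$, with coefficients at most $H^{sn}$ in absolute value.

Put $z_i=e^{\lambda_i}$. All pivots and all $\lambda_i$ are then rational functions of $(\theta,z)$ of degree at most
$$\Delta_0=(2n+1)DH^{sn}.$$

The values of $\partial_i$ on $(\theta,z)$ solve a nonsingular $q\times q$ linear system: $\partial_i$ pairs to $\delta_{ij}$ with $d\tau_j$, and to $0$ with each $\omega(\lambda_j)$. So these values are rational of degree $O(q\Delta_0)$, with a common denominator. Therefore $F\subset\mathbb Q(\theta,z)$. Moreover, derivatives of pivots of order at most $q$ have degree at most $\Delta=2^{O(q)}\Delta_0$.

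Those derivatives that belong to the pivots of $F$ contain a transcendence basis of $F$. Indeed, once a further order of differentiation fails to raise the transcendence degree, all later orders fail too.

Let $B$ be the algebraic closure of $\mathbb CF$ in $\mathbb C(\theta,z)$. Lemma 2, applied to this transcendence basis, gives
$$[I_aB:I_a]\le[B:\mathbb CF]\le m:=\Delta^q,\qquad\log m=O\big((ph^2)^3\log(DH)\big).\tag{6}$$

**Step 5: the tower law.** We have $K_0\subset E(\operatorname{span}\lambda_i)$, since the latter field contains $F$ and is algebraically closed in $E$. By (5), there is an integer $\nu$ such that the whole run lies in $I_aB'$. Here $B'$ is the algebraic closure of $\mathbb CF$ in $\mathbb C(\theta,e^{\lambda_1/\nu},\dots,e^{\lambda_n/\nu})$.

Multiplying the $e^{\lambda_i/\nu}$ by $\nu$th roots of unity preserves $B'$, with fixed field $B$. Thus $I_aB'/I_aB$ is an abelian Galois extension whose group is generated by $n$ elements. Complex conjugation preserves both fields and acts on this group by $\chi\mapsto\chi^{-1}$.

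Let $M$ be the Galois closure of $I_aB/I_a$ in an algebraic closure of $\mathbb M$. Its Galois group is transitive of degree at most $m$, with point stabilizer $\mathrm{Gal}(M/I_aB)$. By Lemma 3,
$$\log_2[M\cap I_aB':I_a]=O(q\log^3m).$$

Let $N_j$ be the field generated over $I_a$ by $g_{a+1},\dots,g_j$, so that $N_j\subset I_j\cap I_aB'$. By the tower law, $N_j\cap M$ changes only $O(q\log^3m)$ times during the run.

**Step 6: real weights.** Suppose $N_j\cap M$ is constant for $a'\le j\le b'$. We show that $b'-a'\le n$.

Write $N=N_{a'}$ and $N'=N_{b'}$. The minimal polynomial over $N_j$ of a primitive element of $I_aB/I_a$ has coefficients in $N_j\cap M$. Hence $[N'B:N']=[NB:N]$, and so
$$[N':N]=[N'B:NB].$$

Choose a primitive element $\gamma$ of $N'/N$ that is a rational linear combination of the $g_j$. It is real-valued on $\mathbb R^p$. By the equality of degrees, its minimal polynomial over $N$ is
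$$\prod_{\chi\in\Gamma}(T-\chi\gamma),\qquad\Gamma=\mathrm{Gal}(N'B/NB).$$
The group $\Gamma$ is a subquotient of the group in Step 5. So it is abelian and generated by $n$ elements, and the complex conjugate of $\chi\gamma$ is $\chi^{-1}\gamma$. Put
$$\Gamma_j=\{\chi\in\Gamma:\chi^2=1,\ \chi g_i=g_i\text{ for }a'<i\le j\}.$$
Then $|\Gamma_{a'}|\le2^n$.

Fix $a'<j\le b'$ and a symmetry $\sigma$ of $g_1,\dots,g_{j-1}$. It preserves every element of $N$. So, for almost every $\theta$ in its domain, there is $\chi\in\Gamma$ with
$$\gamma(\sigma\theta)=(\chi\gamma)(\theta).$$
The left side is real, so $\chi\gamma-\chi^{-1}\gamma$ vanishes at $\theta$. Outside a null set, this forces $\chi^2=1$.

Each $g_i$ with $a'<i\le b'$ is a polynomial in $\gamma$ over $N$. Hence $g_i(\sigma\theta)=(\chi g_i)(\theta)$. For $i<j$, the left side equals $g_i(\theta)$. Outside another null set, it follows that $\chi\in\Gamma_{j-1}$.

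If $\Gamma_j=\Gamma_{j-1}$, we would obtain $g_j\circ\sigma=g_j$ almost everywhere for every such $\sigma$. This contradicts freshness. So the groups $\Gamma_j$ decrease strictly, and $b'-a'\le n$.

**Step 7: counting.** By Steps 5 and 6, each run has length $O(q^2\log^3m)$. There are $O(ph)$ runs and pivots, and $q=O(ph^2)$. By (6), the total length is $O((ph^2)^{12}\log^3(DH))$. Proposition 1 gives the buffer bound. ∎

### A.4 Proof of Theorem 3

**Local structure.** Fix $t$. Let $\tau$ be a maximal subvector of $a_t$ with generically independent gradients, of length $r$. Every coordinate of $\mathbf f_{\le t}$ lies in $I(a_t)$. It is therefore invariant under translation of $w$ in the charts of Lemma 1(c), so $\mathbf f_{\le t}$ has rank at most $r$.

The image of $(\tau,\mathbf f_{\le t})$ has dimension $r$ and is definable in the o-minimal structure $\mathbb R_{\exp}$ [21]. By $C^3$ cell decomposition [22], over the complement of a closed null set of $\tau$-values, it is locally a finite union of disjoint $C^3$ graphs. The critical values of $\tau$ form a definable null set, so we may also remove their closure.

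For almost every $\theta^*$, Lemma 1(c) shows that exactly one of these graphs has $a_t$-value $a_t(\theta^*)$ over $\tau(\theta^*)$. Call it $\Psi$. By continuity, for **every** $\theta$ with $a_t(\theta)$ close enough to $a_t(\theta^*)$,
$$\dot\tau(\theta)\text{ is surjective},\qquad\mathbf f_{\le t}(\theta)=\Psi(\tau(\theta)).\tag{7}$$
All points of this graph near $\tau(\theta^*)$ are attained. Fix a teacher for which this holds at every $t\le T$.

**Induction.** Put $\eta=\|\xi\|$, and now evaluate Jacobians at $\theta^*$. Let $\Pi_t$ be the orthogonal projection onto the column space of $\dot{\mathbf f}_{\le t}$. We prove two statements by induction on $t$:

1. $\mathbf f_{\le t}(\theta_t)=\mathbf f_{\le t}(\theta^*)+\Pi_t\xi_{\le t}+O(\eta^2)$.
2. $S_t=S_t^*+O(\eta)$, where $S_t^*\succ0$ and $\|\dot a_tv\|_{S_t^*}=\|\dot{\mathbf f}_{\le t}v\|$ for all $v$.

Both are empty at $t=0$. Assume them at $t-1$.

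The objective (1) is $O(\eta^2)$ at $\theta^*$. Since $a_t$ is a subvector of $(a_{t-1},\mathbf f_t)$, every $\theta$ that does at least as well has $a_t(\theta)=a_t(\theta^*)+O(\eta)$.

By (7), the problem is therefore a local least-squares problem in $\tau$, for a $C^3$ immersion and a positive definite weight matrix. By the implicit function theorem, it has a unique minimizing $\tau$, within $O(\eta^2)$ of the minimizer of its linearization.

Choose $v'$ with $\dot{\mathbf f}_{<t}v'=\Pi_{t-1}\xi_{<t}$. By the induction hypothesis, the linearized objective is
$$\|\dot{\mathbf f}_tv-\xi_t\|^2+\|\dot{\mathbf f}_{<t}(v-v')\|^2=\|\dot{\mathbf f}_{\le t}v-\xi_{\le t}\|^2-\text{const}.$$
This proves statement 1.

By (7), the Jacobian of $a_t$ at $\theta_t$ factors as an injective matrix depending only on $\tau(\theta_t)$, times the surjective matrix $\dot\tau(\theta_t)$. The other Jacobians in (2) have the same right factor, which cancels against the pseudoinverse. Hence $S_t$ is a $C^2$ function of $(\tau(\theta_t),S_{t-1})$, and $S_t=S_t^*+O(\eta)$.

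At zero noise, the bracket in (2) equals $\dot{\mathbf f}_{\le t}^\top\dot{\mathbf f}_{\le t}$. Since $\ker\dot a_t=\ker\dot{\mathbf f}_{\le t}$, the norm identity follows. The matrix $S_t^*$ is positive definite on the range of $\dot a_t$ and is the identity on its orthogonal complement. This proves statement 2.

Joint least squares is the same argument with all the data treated as one task. Subtracting the two expansions proves the theorem. ∎

### A.5 Proof of Proposition 2

(a) We use an indexing argument, as in [3]. An input consists of a scalar $a$ and $L-1$ one-hot blocks encoding a path $i\in[k]^{L-1}$. Each step gate reads one block. The output is
$$f_\theta(a,i)=(W_L)_{1,i_L}\cdots(W_2)_{i_3,i_2}(W_1x)_{i_2},$$
which is affine in $a$ for each path.

Given signs $s_j\in\{\pm1\}$, first present $(s_j,j)$ with label $0$ for every path $j$. Then present $(0,i)$ with label $1$ for a single path $i$. Weights supported on path $i$ realize the function $\mathbf 1[j=i](1-s_ia)$, which fits the stream.

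Every zero-loss network has $f(a,i)=1-s_ia$, and so reveals $s_i$. The state before the last example therefore determines all $k^{L-1}$ signs.

(b) Following the construction in [8], let $f_\theta(x)=\max(0,\langle\theta,x\rangle-1)$, with $\|\theta^*\|<1$ and unit inputs in $\mathbb R^2$. All labels are zero, and $Z=\{\theta:\langle\theta,x_j\rangle\le1\text{ for all }j\}$.

For small $\varepsilon>0$, the point $(1+\varepsilon)x_j$ violates only constraint $j$. So no distinct input is redundant, and different input sets give different sets $Z$.

(c) Present $x=1/\ell$ for the odd primes $\ell$ in order. Let $P$ be the product of the earlier primes. The weights $\theta^*+2\pi Pj$, for $j\in\mathbb Z$, fit all earlier examples. At the new input they give the sines of $\ell\ge3$ equally spaced angles, and these are not all equal. ∎

## Appendix B. Extended Discussion and Limitations

**Why the weights must be real.** The stream in Proposition 2(c) also defeats $e^{\theta x}$ when $\theta$ is complex. Restricted to primes of $b$ bits, it is exponentially long. Theorem 2 therefore has no complex analogue, and Step 6 is where the difference enters.

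**Why the penalty is in function space.** A task that observes $\theta_1\theta_2=1$ leaves a hyperbola of solutions, and a later task observing $\theta_1$ can select any point on it. The minimizers of a quadratic penalty on the weights form an affine set. Such a penalty cannot represent the first task, even without noise.

**Limitations.**

- The exact results require real-valued labels from a teacher in the model class. They do not cover one-hot labels or arbitrary misspecification. Proposition 2(a) rules out a polynomial bound for all labelings.
- The constants in Theorem 3 depend on the teacher and the inputs, although its state size does not.
- Memory is counted in stored numbers. A bit bound is proved only for polynomial networks.
- The storage test and the training steps are global nonconvex problems, and we give no running-time bound.
- We report no experiments. At the widths used in [1], even the bound of Theorem 1 exceeds the dataset sizes.

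We do not know whether Theorem 2 holds with a near-linear bound, or whether it extends to normalization layers.
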